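# Stochastic Majorize-Minimize Subspace Algorithm under Gradient Noise of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Majorization-minimization (MM) subspace methods build their search space from the current gradient. When this gradient is noisy, the step is a nonlinear function of the noise and is therefore biased. Fest and Chouzenoux proved convergence when the noise is a small fraction of the true gradient, of order at most $1/\kappa$, where $\kappa$ is the condition number of the majorant metric. This excludes additive noise of any positive variance. We prove that the unmodified algorithm converges under noise of arbitrary size, which need not vanish at stationary points, in two settings. The first is isotropic noise with $\kappa<9$, in every dimension and for every memory subspace. The constant 9 is optimal. The second is the memory gradient subspace with any $\kappa$, under symmetric noise whose effective dimension exceeds a constant times $\kappa^{5/2}$. Symmetry cannot be dropped, and the exponent $5/2$ cannot be lowered below 2. In both settings the whole gradient sequence tends to zero almost surely.**

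***Index Terms*—Stochastic optimization, Majorization-Minimization, memory gradient, additive noise, almost sure convergence.**

## I. Introduction

Many estimation and learning tasks take the form

$$\text{minimize}_{x\in\mathbb R^N}\ F(x),\tag{1}$$

where $F$ is differentiable, possibly non-convex, and $\nabla F$ is observed with a random error. Gradient descent with decreasing stepsizes tolerates centered errors of any bounded variance [6], because its step is linear in the observation.

MM subspace methods [3] minimize a quadratic upper bound of $F$ over a few directions, one of which is the gradient. Fest and Chouzenoux [1] introduced their stochastic version and called its memory gradient instance S3MG. Their main theorem states that $F(x_k)$ converges and $\liminf_k\|\nabla F(x_k)\|=0$ almost surely (a.s.). It requires the standard deviation of the error to be at most $C\|\nabla F(x_k)\|$, with

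$$C<C_{\max}=\tfrac12\big(\sqrt{1+4/\kappa}-1\big)\le 1/\kappa .$$

The error must thus vanish at stationary points. Even white Gaussian noise on a strongly convex quadratic is not covered.

We show that a condition on the shape of the noise can replace this condition on its size. For isotropic noise and $\kappa<9$, the expected step is always a descent direction. For $\kappa>9$ it can be an ascent direction, so no one-step descent argument applies. We then use the memory of S3MG: every harmful step decreases a bounded geometric quantity, which high-dimensional noise can only replenish slowly.

Section II describes the algorithm. Section III contains the results, their proofs and the counterexamples. Section IV treats logistic regression, and Section V concludes.

## II. Problem formulation

### A. Quadratic majorants

For a symmetric positive definite matrix $A$, write $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=u^\top Au$. A majorant metric is a measurable family $A(x)$ of such matrices satisfying

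$$(\forall x,y)\quad F(y)\le F(x)+\nabla F(x)^\top(y-x)+\tfrac12\|y-x\|_{A(x)}^2.\tag{2}$$

Given $A$ and a subspace $V$, set $B_V=D(D^\top AD)^{-1}D^\top$, where the columns of $D$ form a basis of $V$, and set $B_{\{0\}}=0$. Then $B_VA$ is the $A$-orthogonal projector onto $V$.

### B. Stochastic subspace MM scheme

Let $x_0$ be deterministic, and put

$$p_k=\nabla F(x_k),\qquad r_k=\|p_k\|,\qquad g_k=p_k+\epsilon_k,\qquad A_k=A(x_k).$$

The algorithm of [1] chooses a subspace $V_k$ containing $g_k$ and sets

$$x_{k+1}=x_k-\gamma_kd_k,\qquad d_k=B_{V_k}g_k,\tag{3}$$

where $\gamma_k>0$ and $B_{V_k}$ is computed with $A_k$.

We call $V_k$ a *memory subspace* if $V_k=W_k+\mathbb Rg_k$, where the subspace $W_k$ is known before $\epsilon_k$ is drawn. S3MG is the case $W_k=\mathbb Rw_k$, with $w_k=x_k-x_{k-1}$ and $w_0=0$.

### C. Link with nonlinear gradient methods

Let $V=W+\mathbb Rg$ and $\Pi=I-B_WA$. For $g\notin W$, the direction $d=B_Vg$ is

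$$d=B_Wg+\frac{g^\top\Pi g}{\|\Pi g\|_A^2}\,\Pi g.\tag{4}$$

This map is odd in $g$. In general it is nonlinear, and discontinuous on $W$.

## III. Asymptotic analysis

Let $(\mathcal F_k)$ be a filtration for which $x_k$ and $W_k$ are $\mathcal F_k$-measurable, and $\epsilon_k$ and $V_k$ are $\mathcal F_{k+1}$-measurable. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$. The Euclidean angle is denoted by $\angle$, with $\cot\angle(u,v)=0$ if $u$ or $v$ is zero.

### A. Assumptions

*Assumption 1:* $F$ is coercive and differentiable, and (2) holds.

*Assumption 2:* There are $0<\eta\le\nu$ with $\eta I\preceq A_k\preceq\nu I$ a.s. for all $k$. We set $\kappa=\nu/\eta$.

*Assumption 3:* The stepsizes are deterministic, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

*Assumption 4:* $\mathbb E_k\epsilon_k=0$, and one of the following regimes holds for all $k$. The constants $\sigma,c_0>0$ are arbitrary.

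**(R) Small relative noise.** $\mathbb E_k\|\epsilon_k\|^2\le r_k^2/\kappa^2$.

**(I) Isotropic noise.** $V_k$ is a memory subspace and $\kappa<9$. The conditional law of $\epsilon_k$ is invariant under orthogonal maps, and $\mathbb E_k\|\epsilon_k\|^2\le\sigma^2(1+r_k^2)$.

**(S) Symmetric spread noise.** The algorithm is S3MG, $(\gamma_k)$ is nonincreasing, $\nabla F$ is Lipschitz and $A(\cdot)$ is uniformly continuous. The vectors $\epsilon_k$ and $-\epsilon_k$ have the same conditional law, $\mathbb E_k\|\epsilon_k\|^2\le\sigma^2$, and

$$\sup_{u\neq0}\mathbb E_k\cot^2\angle(\epsilon_k,u)\le\delta,\qquad \mathbb P_k\big(\|\epsilon_k\|<c_0\min(r_k,1)\big)\le\delta,\tag{5}$$

with $\delta=10^{-6}\kappa^{-5/2}$.

Regime (R) contains the setting of [1]. The contribution of this paper lies in (I) and (S). We call $1/\delta$ the *effective dimension* of the noise.

Dividing $F$, $A$ and $\epsilon_k$ by $\eta$ leaves (3) unchanged. In all proofs we therefore take $\eta=1$ and $\nu=\kappa$.

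### B. Convergence results

We begin with three lemmas on a single step. In each of them $I\preceq A\preceq\kappa I$, the vector $p$ is fixed, $g=p+\epsilon$ and $d=B_Vg$.

**Lemma 1.** *If $g\in V$, then $\|d\|\le\|g\|$ and $p^\top d\ge p^\top g/\kappa-\|\epsilon\|^2/4$.*

*Proof.* The restriction of $B_V$ to $V$ is symmetric with spectrum in $[1/\kappa,1]$. Hence $\|d\|\le\|g\|$ and $\|d-m_+g\|\le m_-\|g\|$, where $m_\pm=(1\pm1/\kappa)/2$. It follows that

$$p^\top d\ge m_+p^\top g-\tfrac{m_-}2(\|p\|^2+\|g\|^2)=p^\top g/\kappa-\tfrac{m_-}2\|\epsilon\|^2.\qquad\blacksquare$$

**Lemma 2.** *Let $\kappa<9$, let $W$ be a fixed subspace and $V=W+\mathbb Rg$. If $\epsilon$ is integrable and its law is invariant under orthogonal maps, then*

$$\mathbb E\,p^\top d\ge\frac{3-\sqrt\kappa}{8\kappa}\,\|p\|^2.$$

*Proof.* If $N=1$ or $W=\mathbb R^N$, then $d=A^{-1}g$ and the claim is clear. The event $\epsilon=0$ is covered by Lemma 1. Outside these cases $g\notin W$ a.s. The direction $d$ is continuous in $g$ off $W$ and satisfies $\|d\|\le\|g\|$. By adding an independent white Gaussian vector of vanishing variance, we may thus assume that $\epsilon$ has a density.

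Let $j=\dim W^\perp$. Let $q$, $y$ and $b$ be the orthogonal projections of $p$, $g$ and $AB_Wp$ onto $W^\perp$. Write $y=\rho v$ with $\|v\|=1$, the sign of $\rho$ being given by an independent fair coin. Put $c=q^\top v$ and $e=b^\top v$.

*Step 1: conditioning on the subspace.* The pair $(\rho,v)$ has a density of the form $|\rho|^{j-1}f(\|\rho v-q\|)$. Given $v$ and $s=|\rho-c|$, the values $\rho=c\pm s$ therefore have weights proportional to $|c\pm s|^{j-1}$. Hence

$$\mathbb E(\rho\mid v,s)=c+s\,\frac{|c+s|^{j-1}-|c-s|^{j-1}}{|c+s|^{j-1}+|c-s|^{j-1}}=(1+\lambda)c,\qquad0\le\lambda\le j-1,$$

where $\lambda=0$ if $c=0$. To check the bound on $\lambda$, take $c>0$. The fraction then equals $\tanh\big((j-1)\operatorname{artanh}\min(c/s,s/c)\big)$, which lies in $[0,(j-1)c/s]$.

Define $T=\mathbb E[(1+\lambda)vv^\top]$ on $W^\perp$. Then $Tq=\mathbb Ey=q$ and $\operatorname{tr}T\le j$. Moreover $T$ commutes with the orthogonal maps fixing $q$, so it is scalar on the orthogonal complement of $q$. Consequently

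$$q^\top Tq=\|q\|^2,\qquad T\preceq I.\tag{6}$$

*Step 2: the mean decrease.* Given $(\rho,v)$, the component of $\epsilon$ in $W$ is centered, by reflection symmetry. We also have $\Pi g=\rho\Pi v$ and $\Pi v=v-B_WAv$. Thus (4) gives

$$\mathbb E\,p^\top d=p^\top B_Wp+\mathbb E\,\frac{(c-e)^2+\lambda c(c-e)}{\|\Pi v\|_A^2},\qquad1\le\|\Pi v\|_A^2\le\kappa.$$

Let $\theta=(3-\sqrt\kappa)/8\in(0,1/4]$. Completing squares shows that both $(c-e)^2$ and $c(c-e)$ are at least $\theta c^2-e^2/(4(1-\theta))$. By (6),

$$\mathbb E\,p^\top d\ge p^\top B_Wp+\frac\theta\kappa\|q\|^2-\frac{\|b\|^2}{4(1-\theta)}.\tag{7}$$

*Step 3: bounding $b$.* Let $u=B_Wp\in W$, so that $u^\top Au=p^\top B_Wp$. If $u=0$, then $b=0$. Otherwise, the inequality $A^2\preceq(1+\kappa)A-\kappa I$ yields

$$\|b\|^2\le\|Au\|^2-\frac{(u^\top Au)^2}{\|u\|^2}\le(1+\kappa)u^\top Au-\kappa\|u\|^2-\frac{(u^\top Au)^2}{\|u\|^2}\le(\sqrt\kappa-1)^2u^\top Au.$$

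Since $(\sqrt\kappa-1)/2\le1-\theta$, the term subtracted in (7) is at most $(1-\theta)p^\top B_Wp$. We conclude with $p^\top B_Wp\ge\|p-q\|^2/\kappa$. $\blacksquare$

For large $\kappa$ we need to measure how harmful the memory direction can be. Let $\|p\|=1$ and $m=\|p\|_A^2$. For $w\notin\mathbb Rp$, put

$$\chi(w)=m\;p^\top B_{\operatorname{span}(p,w)}\,p\in[1,\kappa],$$

and let $\omega(w)$ be the sine of the angle between $p$ and $w$ for $\langle\cdot,\cdot\rangle_A$. Given $c_1>0$, define

$$\Psi(p,A,w)=\min\Big\{2\sqrt\kappa,\ \sqrt{\chi(w)}+\beta\log\frac1{\omega(w)}\Big\},\qquad\beta=\frac1{384\,\kappa\log(2+2\sqrt\kappa/c_1)},$$

and set $\Psi=2\sqrt\kappa$ when $w\in\mathbb Rp$. This function depends on $w$ only through $\mathbb Rw$. The logarithm makes $\Psi$ constant near the line $\mathbb Rp$, where $\chi$ is discontinuous.

**Lemma 3.** *Let $\|p\|=1$, let $w$ be fixed and $V=\operatorname{span}(w,g)$. Let $\epsilon$ be integrable and symmetric, with*

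$$\sup_{u\ne0}\mathbb E\cot^2\angle(\epsilon,u)\le\delta,\qquad\mathbb P(\|\epsilon\|<c_1)\le\delta,\qquad\delta=10^{-6}\kappa^{-5/2}.$$

*Then*

$$\mathbb E\big[p^\top d+24\,\big(\Psi(p,A,w)-\Psi(p,A,d)\big)\big]\ge\frac1{32\kappa}.$$

*Proof.* We omit the arguments $p,A$ of $\Psi$. Let $g_\pm=p\pm\epsilon$, with corresponding subspaces $V_\pm$ and directions $d_\pm$. By symmetry, the expectation to be bounded is $\mathbb EG$, where

$$P=\tfrac12p^\top(d_++d_-),\qquad G=P+12\big(2\Psi(w)-\Psi(d_+)-\Psi(d_-)\big).$$

Unless $w=0$, normalize $\|w\|_A=1$. In both cases $\Pi v=v-\langle v,w\rangle_Aw$. Set

$$X=p^\top w,\quad Y=\langle p,w\rangle_A,\quad t=p^\top\Pi p=1-XY,\quad s=\|\Pi p\|_A,\quad n=\|\Pi\epsilon\|_A.$$

Then $\|w\|\le1$, $|t|\le s$ and $s^2+Y^2=m\le\kappa$.

*Step 1: a crude bound.* The $A$-orthogonal projectors onto $V_+$ and $V_-$ differ by at most $2s/n$ in the operator norm induced by $\|\cdot\|_A$. This is trivial if $s\ge n$. If $s<n$, each line $\mathbb R(\Pi\epsilon\pm\Pi p)$ makes with $\Pi\epsilon$ an $A$-angle of sine at most $s/n$. Since $n\ge\|\epsilon\|\sin\angle(\epsilon,w)$, we obtain

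$$P\ge\tfrac12p^\top(B_{V_+}-B_{V_-})\epsilon\ge-\frac{s\|\epsilon\|}n\ge-\sqrt\kappa\,\big(1+\cot^2\angle(\epsilon,w)\big).$$

The resulting bound also holds for $\epsilon=0$, where $P\geq0$. Thus in all cases

$$G\ge-49\sqrt\kappa-\sqrt\kappa\cot^2\angle(\epsilon,w).\tag{8}$$

*Step 2: expansion for good noise.* Let $\vartheta\|\epsilon\|/\sqrt\kappa$ be the norm of the orthogonal projection of $\epsilon$ onto $\operatorname{span}(p,w,Ap,Aw)$, with $\vartheta=0$ if $\epsilon=0$. Then $\mathbb E\vartheta^2\le4\kappa\delta$. Call $\epsilon$ *good* if $\vartheta\le1/10$ and $\|\epsilon\|\ge c_1$. Steps 2–5 concern a good $\epsilon$.

For every $v\in E=\operatorname{span}(p,w)$,

$$|\langle v,\epsilon\rangle_A|\le\vartheta\|\epsilon\|\,\|v\|_A,\qquad|v^\top\epsilon|\le\vartheta\|\epsilon\|\,\|v\|/\sqrt\kappa.\tag{9}$$

It follows that $0.99\|\epsilon\|^2\le n^2\le\kappa\|\epsilon\|^2$ and $\big|\epsilon^\top\Pi\epsilon-\|\epsilon\|^2\big|\le0.01\|\epsilon\|^2$. Hence

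$$\ell:=\epsilon^\top\Pi\epsilon/n^2\in[1/(2\kappa),2].$$

By (4), $d_\pm=(w^\top g_\pm)w+\alpha_\pm\Pi g_\pm$, with

$$\alpha_\pm=\frac{t+\ell n^2\pm M}{D_0\pm D_1},\quad M=p^\top\Pi\epsilon+\epsilon^\top\Pi p,\quad D_0=s^2+n^2,\quad D_1=2\langle\Pi p,\epsilon\rangle_A.$$

From (9),

$$|p^\top\Pi\epsilon|\le3\vartheta n,\qquad|M|\le4\vartheta n,\qquad|D_1|\le3\vartheta sn\le D_0/2.$$

Let $\alpha=(t+\ell n^2)/D_0$ and $Q=M-\alpha D_1$. We have $|\alpha|s\le1+2s\le3\sqrt\kappa$, so $|Q|\le13\sqrt\kappa\,\vartheta n$. Moreover

$$\alpha_\pm=\alpha\pm\frac Q{D_0\pm D_1}.\tag{10}$$

Averaging over the two signs gives

$$P=X^2+\alpha t+\frac{Q\,(D_0\,p^\top\Pi\epsilon-D_1t)}{D_0^2-D_1^2}\ \ge\ X^2+\alpha t-104\sqrt\kappa\,\vartheta^2,\tag{11}$$

because $|D_0\,p^\top\Pi\epsilon-D_1t|\le6\vartheta nD_0$.

*Step 3: harmless and harmful steps.* Call the step *harmless* if $\alpha t\ge-X^2/2$. In that case

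$$X^2+\alpha t\ge1/(8\kappa).\tag{12}$$

Indeed, if $t\le1/2$, then $XY\ge1/2$ and $X^2\ge1/(4\kappa)$. If $t>1/2$, then $\alpha\ge\min(t/s^2,\ell)\ge1/(2\kappa)$.

Otherwise the step is *harmful*. As $t\ge0$ implies $\alpha>0$, we must have $t<0<\alpha$. Then $XY=1+|t|$, and we choose the sign of $w$ so that $X,Y>0$. From $\alpha D_0<2n^2$ and $X^2<2\alpha|t|<2\alpha XY$, we get

$$X^2\ge\frac1\kappa,\qquad X<2\alpha Y,\qquad\frac1{2\kappa}\le\alpha\le2,\qquad\alpha s^2\le2n^2.\tag{13}$$

Also $s\ge|t|>X^2/4\ge1/(4\kappa)$, so $\omega(w)=s/\sqrt m\ge1/(4\kappa^{3/2})$. Since $\beta\le1/(200\kappa)$, a harmful step satisfies $\Psi(w)<2\sqrt\kappa$.

*Step 4: evolution of $\Psi$.* Suppose that $\Psi(w)<2\sqrt\kappa$, and write $\chi=\chi(w)$ and $\omega=\omega(w)$. Take an $A$-orthonormal basis $(p/\sqrt m,e,h)$ of $E+\mathbb R\epsilon$ with $w=(Y/m)p+\omega e$. Decompose $\epsilon=\epsilon_E+\epsilon_hh$ with $\epsilon_E\in E$. By (9),

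$$\|\epsilon_E\|_A\le\vartheta\|\epsilon\|,\qquad\epsilon_h^2\ge0.99\max(n,\|\epsilon\|)^2.\tag{14}$$

Every $A$-unit vector $v$ that is $A$-orthogonal to $p$ satisfies $\chi(v)=1+m(p^\top v)^2$. Put $z=\sqrt m\,p^\top e$ and $z'=\sqrt m\,p^\top h$. Then $\chi=1+z^2$. Using $\sqrt m\,|p^\top\epsilon_E|\le\sqrt\chi\,\|\epsilon_E\|_A$, we find

$$|z'|=\frac{\sqrt m\,|p^\top\epsilon-p^\top\epsilon_E|}{|\epsilon_h|}\le3\vartheta\sqrt\chi.$$

The $A$-distance from $p$ to $V_\pm$ is $s|\epsilon_h|/\|\Pi g_\pm\|_A$, and $d_\pm$ is a nonzero vector of $V_\pm$. Therefore

$$\omega(d_\pm)\ge\omega\,\frac{|\epsilon_h|}{s+n}\ge\frac\omega{2+2\sqrt\kappa/c_1}.\tag{15}$$

Normalize the component of $d_\pm$ that is $A$-orthogonal to $p$, and let $\Gamma_\pm\in[0,1]$ be the square of its $h$-coordinate. By the Cauchy–Schwarz inequality,

$$\chi(d_\pm)-1\le\big(\sqrt{1-\Gamma_\pm}\,|z|+\sqrt{\Gamma_\pm}\,|z'|\big)^2\le(1-\Gamma_\pm/2)(z^2+2z'^2).$$

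We now use the concavity of the square root, the bound $z^2/\sqrt\chi\ge\sqrt\chi-1$, and (15). They give

$$\Psi(d_\pm)\le\Psi(w)-\frac{\Gamma_\pm}4(\sqrt\chi-1)+9\sqrt\kappa\,\vartheta^2+\frac1{384\kappa}.\tag{16}$$

*Step 5: the decrease of $\Psi$ pays for a harmful step.* Suppose that the step is harmful. Write $Y=\sqrt m\cos\varphi$ and $\omega=\sin\varphi$. Then

$$1+|t|=XY=\cos^2\varphi+z\sin\varphi\cos\varphi\le\tfrac12(1+\sqrt\chi),$$

so $\sqrt\chi-1\ge2|t|$.

By (10), one of $\alpha_\pm$ is at least $\alpha$. Replacing $\epsilon$ by $-\epsilon$ if needed, assume it is $\alpha_+$. We have

$$\frac{d_+}{\alpha_+}=p+\epsilon+\Big(\frac X{\alpha_+}-Y+\frac{w^\top\epsilon}{\alpha_+}-\langle w,\epsilon\rangle_A\Big)w.$$

The $h$-coordinate of this vector is $\epsilon_h$. By (13), $|X/\alpha_+-Y|\,\omega\le Y\omega\le s$. By (9), (13) and (14), its $e$-coordinate therefore has modulus at most

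$$s+\vartheta\|\epsilon\|\Big(2+\frac1{\alpha\sqrt\kappa}\Big)\le\sqrt{\frac2\alpha}\,\big(n+3\vartheta\|\epsilon\|\big)\le\frac2{\sqrt\alpha}\,|\epsilon_h|.$$

Hence $\Gamma_+\ge\alpha/(\alpha+4)\ge\alpha/6$, and

$$X^2+\alpha t+3\Gamma_+(\sqrt\chi-1)\ge X^2\ge1/\kappa.\tag{17}$$

*Step 6: conclusion.* Every good $\epsilon$ satisfies

$$G\ge\frac1{16\kappa}-320\sqrt\kappa\,\vartheta^2.$$

If $\Psi(w)=2\sqrt\kappa$, this follows from (11) and (12), since the step is harmless and $\Psi(d_\pm)\le\Psi(w)$. Otherwise it follows from (11) and (16), together with (12) or (17).

By Markov's inequality, $\epsilon$ fails to be good with probability at most $401\kappa\delta$. Using (8) on that event,

$$\mathbb EG\ge\frac1{16\kappa}-(1280+50\cdot401+1)\,\kappa^{3/2}\delta\ge\frac1{32\kappa}.\qquad\blacksquare$$

We can now state the main result.

**Theorem 1.** *Under Assumptions 1–4, the iterates (3) satisfy:*

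*(i) $F(x_k)$ converges a.s. to a finite random variable $F_\infty$;*

*(ii) $\sum_k\gamma_k\,\mathbb E\|\nabla F(x_k)\|^2<\infty$;*

*(iii) $\nabla F(x_k)\to0$ a.s.*

*Proof.* The letter $K$ denotes deterministic constants independent of $k$ and of the stepsizes.

*Step 1: a corrected descent inequality.* We construct $\mu>0$ and a bounded adapted sequence $H_k\ge0$ such that

$$\mathbb E_k\big[p_k^\top d_k+H_k-H_{k+1}\big]\ge\mu r_k^2-K\gamma_k(1+r_k).\tag{18}$$

In regimes (R) and (I), take $H_k=0$ and apply Lemma 1 or Lemma 2.

In regime (S), put

$$R^2=\kappa\sigma^2/2,\qquad\bar H=48\sqrt\kappa R^2,\qquad\bar R^2=4\kappa\bar H,\qquad c_1=c_0/\max(1,\bar R).$$

Define $H(0,A,w)=0$ and, for $p\ne0$,

$$H(p,A,w)=24\min(\|p\|,R)^2\,\Psi(p/\|p\|,A,w)\in[0,\bar H].$$

Let $H_k=H(p_k,A_k,w_k)$. We claim that

$$\mathbb E_k\big[p_k^\top d_k+H_k-H(p_k,A_k,d_k)\big]\ge\frac{r_k^2}{32\kappa}.\tag{19}$$

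This is trivial if $r_k=0$. For $0<r_k\le\bar R$, Lemma 3 applies to $p_k/r_k$ and $\epsilon_k/r_k$. For $r_k\ge R$, Lemma 1 gives $\mathbb E_kp_k^\top d_k\ge r_k^2/(2\kappa)$. There are three cases:

- If $r_k\le R$, then (19) is the first of these bounds.
- If $R<r_k\le\bar R$, combine the two bounds with weights $R^2/r_k^2$ and $1-R^2/r_k^2$.
- If $r_k>\bar R$, use the second bound and $\bar H\le r_k^2/(4\kappa)$.

It remains to let $p$ and $A$ move. Consider the compact set defined by $\|p\|=\|w\|=1$ and $I\preceq A\preceq\kappa I$. On it, $\Psi$ is constant near $\{w=\pm p\}$, and elsewhere it is the minimum of two smooth functions. It is therefore Lipschitz. It follows that, uniformly in $w$,

$$|H(p',A',w)-H(p,A,w)|\le K\|p'-p\|+K\min(\|p\|,R)^2\,\|A'-A\|.$$

By uniform continuity, for every $\varepsilon>0$ there is $K_\varepsilon$ such that $\|A_{k+1}-A_k\|\le\varepsilon+K_\varepsilon\|x_{k+1}-x_k\|$. Moreover $w_{k+1}=-\gamma_kd_k$ and $\nabla F$ is Lipschitz. For $\varepsilon$ small enough we obtain

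$$H_{k+1}\le H(p_k,A_k,d_k)+\frac{r_k^2}{64\kappa}+K\gamma_k\|g_k\|.$$

Together with (19), this proves (18) with $\mu=1/(64\kappa)$.

*Step 2: proof of (i) and (ii).* Let $S$ be the set of points $x$ such that

$$(\forall y)\quad F(y)\le F(x)+\nabla F(x)^\top(y-x)+\tfrac\kappa2\|y-x\|^2.\tag{20}$$

The iterates lie in $S$. Minimizing over $y$ shows that $\|\nabla F\|^2\le2\kappa(F-\min F)$ on $S$.

Let $U_k=F(x_k)-\min F+\gamma_kH_k$. In every regime $\gamma_{k+1}H_{k+1}\le\gamma_kH_{k+1}$. Hence (18), (20) and $\|d_k\|\le\|g_k\|$ yield

$$\mathbb E_kU_{k+1}\le(1+K\gamma_k^2)U_k-\mu\gamma_kr_k^2+K\gamma_k^2.\tag{21}$$

By the Robbins–Siegmund theorem [9], a nonnegative adapted sequence satisfying $\mathbb E_kU_{k+1}\le(1+a_k)U_k+b_k$, with $a_k,b_k\ge0$ summable, converges a.s. Since $\gamma_kH_k\to0$, this proves (i). Taking expectations in (21) gives $\sup_k\mathbb EU_k<\infty$, and then (ii).

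*Step 3: proof of (iii).* The set $S$ is closed and $\nabla F$ is continuous on it. Indeed, if points of $S$ converge to $x$, their gradients are bounded. Any cluster value of these gradients satisfies (20) at $x$ in place of $\nabla F(x)$, so it equals $\nabla F(x)$ by differentiability. By (i) and coercivity, almost every trajectory thus stays in a compact subset of $S$, on which $\nabla F$ is uniformly continuous.

Fix a rational $\varepsilon>0$. On $\{r_k\ge\varepsilon\}$ we have $\mathbb E_k\|x_{k+1}-x_k\|\le K_\varepsilon\gamma_kr_k^2$. So (ii) implies that, a.s.,

$$\sum_k\|x_{k+1}-x_k\|\,\mathbf 1_{\{r_k\ge\varepsilon\}}<\infty\qquad\text{and}\qquad\liminf_kr_k=0.$$

Let $l(k)$ be the first index $l\ge k$ with $r_l<\varepsilon$. Then $\|x_{l(k)}-x_k\|$ is bounded by a tail of this series, and so tends to zero. Uniform continuity gives $\limsup_kr_k\le\varepsilon$. $\blacksquare$

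Inequality (21) also gives a rate. With $\gamma_0=\dots=\gamma_{n-1}=n^{-1/2}$, it yields $\frac1n\sum_{k<n}\mathbb Er_k^2=O(n^{-1/2})$, the usual order for stochastic gradient descent.

**Theorem 2.** *Under Assumptions 1–4, the cluster points of $(x_k)$ a.s. form a nonempty compact connected set of stationary points, on which $F=F_\infty$. If each level set $\{F=c\}$ contains at most countably many stationary points, then $x_k$ converges a.s. to a stationary point.*

*Proof.* Since $\sup_k\mathbb Er_k^2<\infty$, we have $\sum_k\mathbb E\|x_{k+1}-x_k\|^2<\infty$. The sequence is thus a.s. bounded with vanishing increments, so its cluster set is compact and connected. Its points are stationary by Theorem 1(iii) and the continuity of $\nabla F$ on $S$. A countable connected subset of $\mathbb R^N$ has at most one point. $\blacksquare$

### C. Discussion of the assumptions

The first condition in (5) concerns only the direction of the noise. For isotropic noise, its left side is at most $1/(N-3)$.

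It also covers correlated noise. Let $\epsilon\sim\mathcal N(0,\Sigma)$, scaled so that $\|\Sigma\|=1$, with $\rho=\operatorname{tr}\Sigma>5$. For a unit vector $u$, put $Z=\|\epsilon\|^2-(u^\top\epsilon)^2$. The inequality $1+2\tau\lambda\ge(1+2\tau)^\lambda$, valid for $\lambda\in[0,1]$, gives $\mathbb Ee^{-\tau Z}\le(1+2\tau)^{-(\rho-1)/2}$. Integrating against $\tau\,d\tau$ and applying Cauchy–Schwarz, we get

$$\mathbb EZ^{-2}\le(\rho-5)^{-2},\qquad\mathbb E\cot^2\angle(\epsilon,u)\le\frac{\sqrt3}{\rho-5}.$$

Conditionally Gaussian noise with covariance $\Sigma_k$ therefore satisfies (5), for some $c_0$, if $\operatorname{tr}\Sigma_k/\|\Sigma_k\|\ge2\cdot10^6\kappa^{5/2}$ and $\operatorname{tr}\Sigma_k$ is at least a fixed positive multiple of $\min(r_k,1)^2$.

The next result shows how far the hypotheses can be relaxed.

**Theorem 3.** *Fix nonincreasing stepsizes satisfying Assumption 3. In each case below there is an instance with a convex $F$ and centered noise, satisfying Assumptions 1 and 2, such that with probability at least $1/2$ we have $F(x_k)\to\infty$ and $r_k=1$ for all $k$.*

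*(i) $\kappa>9$ is arbitrary, the noise is white Gaussian, and the other conditions of (I) hold.*

*(ii) $\kappa\ge60$ is arbitrary, and (S) holds with $\delta$ replaced by $200\kappa^{-2}$.*

*(iii) $\kappa>1$ and $\delta>0$ are arbitrary, and (S) holds with this $\delta$, except for symmetry.*

*Proof.* Let $\mathsf h(u)=\|u\|^2/2$ if $\|u\|\le1$, and $\mathsf h(u)=\|u\|-1/2$ otherwise. The objectives below have 1-Lipschitz gradients, so any $A(x)\succeq I$ satisfies (2).

*Construction for (i).* Put $a=\sqrt\kappa$, $b=\sqrt a\,(\sqrt\kappa-1)$ and

$$\bar A=\begin{pmatrix}a&b\\b&1+\kappa-a\end{pmatrix}\oplus I_{N-2}.$$

Its eigenvalues are $1$ and $\kappa$. Let $W$ be the first coordinate axis, and let $p$ be the unit vector along $(b/2,1,0,\dots,0)$. In the notation of Lemma 3,

$$X^2+t=\frac{1-(\sqrt\kappa-1)^2/4}{1+b^2/4}<0.$$

Let $\epsilon\sim\mathcal N(0,C^2I/N)$. As $N\to\infty$, its first two coordinates tend to zero and its norm tends to $C$, in probability. By (4) and uniform integrability,

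$$\mathbb E\,p^\top d\to X^2+t\,\frac{t+C^2}{s^2+C^2}.$$

We can thus fix $C$, and then $N$, so that $\mathbb Ep^\top d<0$.

Take $F=\mathsf h$. Choose measurably an orthogonal matrix $O_x$ sending $p$ to $x/\|x\|$, with $O_0=I$. Set $A(x)=O_x\bar AO_x^\top$, $W_k=O_{x_k}W$ and $u_k=x_k$. As long as $\|u_k\|\ge R_0:=1$, the quantity $\mathbb E_kp_k^\top d_k$ is a negative constant.

*Construction for (ii) and (iii).* Write $x=(u,v)\in\mathcal H\oplus\mathcal H^\perp$, where both spaces have a large dimension $n$. Take

$$A=\kappa I\oplus I,\qquad F(x)=\mathsf h(u)+\tfrac12\max(\|v\|-R_1,0)^2.$$

We prescribe the noise until the first time at which $\|u_k\|<R_0$ or $\|v_k\|>R_1$, where $R_0\ge1$. From then on it is uniform on the sphere of radius $C\geq2$. Before that time, $p_k=(u_k/\|u_k\|,0)$.

Let $\theta$ and $\theta'$ be uniform on the unit spheres of $\mathcal H\cap\{p_k,w_k\}^\perp$ and $\mathcal H^\perp$, respectively. At even times take $\epsilon_k=C\theta$. Then $g_k\in\mathcal H$, so $d_k=g_k/\kappa$ and $p_k^\top d_k=1/\kappa$.

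At odd times, $w_k$ is parallel to $g_{k-1}\in\mathcal H$, so it is an eigenvector of $A$. Let $\varrho e$, with $\varrho\ge0$ and $\|e\|=1$, be the component of $p_k$ orthogonal to $w_k$. The angle between $g_{k-1}$ and $p_{k-1}$ is $\arctan C>\pi/3$. Hence $\varrho^2\ge1/2$ if $R_0$ is large compared with $\gamma_0C$. Put $\psi(y)=y(1+y^2)/(1+\kappa y^2)$. For every real $a$, formula (4) gives

$$p_k^\top d_k=\begin{cases}(1+a\varrho)/\kappa&\text{if }\epsilon_k=C\theta+ae,\\(1-\varrho^2)/\kappa+\varrho\,C\,\psi\big((\varrho+a)/C\big)&\text{if }\epsilon_k=C\theta'+ae.\end{cases}$$

To check (5), let $\xi$ be uniform on the unit sphere of a $j$-dimensional space orthogonal to $e$. Given a nonzero $z$, let $c$ be the coordinate of $\xi$ along a line of that space containing the projection of $z$. By Cauchy–Schwarz,

$$\mathbb E\cot^2\angle(C\xi+ae,z)\le\mathbb E\,\frac{c^2+a^2/C^2}{1-c^2}=\frac{1+(j-2)a^2/C^2}{j-3}.\tag{22}$$

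The second condition in (5) holds because $\|\epsilon_k\|\ge C$.

For (ii), at odd times take $\epsilon_k=C(\theta'\pm\sqrt{3/\kappa}\,e)$ with probability $30/\kappa$ for each sign, and $\epsilon_k=C\theta$ otherwise. This law is symmetric. By (22), it satisfies (5) with $\delta=200\kappa^{-2}$ when $n$ is large. The function $\psi$ is odd, and

$$\psi'(\sqrt{3/\kappa})=-\tfrac18(1-9/\kappa)<-\tfrac1{10}.$$

For large $C$ we therefore have $\mathbb E_kp_k^\top d_k\le\frac1\kappa-\frac{60}\kappa\cdot\frac1{20}=-\frac2\kappa$.

For (iii), at odd times take $\epsilon_k=C\theta+ae$ or $\epsilon_k=C\theta'-ae$, with equal probabilities. This law is centered. As $C\to\infty$, uniformly in $\varrho$,

$$\mathbb E_kp_k^\top d_k\le1-\tfrac12a\varrho\,(1-1/\kappa)+o(1).$$

Choose $a$ large, and then $C$ and $n$ large. The expectation is then at most $-2/\kappa$, and (22) is at most $\delta$.

*Divergence.* In each construction, stop the process when it leaves the prescribed region. Until then,

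$$\|u_{k+1}\|\ge\|u_k\|-\gamma_kp_k^\top d_k.$$

The partial sums of $-\gamma_k\mathbb E_kp_k^\top d_k$ are at least $-\gamma_0$, and they tend to $+\infty$ if the process never stops. In (ii) and (iii), this is seen by pairing each odd index with the next one.

The centered sums form a martingale, bounded in $L^2$ independently of $x_0$ and $R_1$. In (ii) and (iii), the same is true of $v_k$ when $v_0=0$, by the symmetry of $\theta'$. Take $\|u_0\|$ and $R_1$ large. By Kolmogorov's maximal inequality, with probability at least $1/2$ the process never stops and $\|u_k\|\to\infty$. $\blacksquare$

### D. Link to existing works

The closest results are Theorems 1 and 2 of [1], developed further in [2]. Our Theorems 1 and 2 contain those of [1] through regime (R). They also remove the bound on the gradient along the iterates and turn the lower limit into a limit. To our knowledge, (I) and (S) give the first convergence guarantees for scheme (3) in which the subspace depends on the current noise and that noise does not vanish.

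The method of [4] handles persistent observation noise for penalized least squares by averaging the data, and [8] averages the surrogates. Both differ from (3). The general results of [6], [7], [14] allow additive noise, but assume that the mean step is a descent direction, possibly up to an error that vanishes with the stepsize. Lemma 2 establishes this property for $\kappa<9$, and Theorem 3(i) shows that it can fail for $\kappa>9$. The framework of [5] addresses a different question, the convergence of iterates under a Kurdyka–Łojasiewicz inequality.

Several of our tools are known. Symmetry of the noise has been used to control the bias of clipping, sign and normalization maps [10], [11], which have no memory. Adding a stepsize-weighted corrector to the objective is the perturbed Lyapunov function method [12]. The bound on $b$ in Lemma 2 is a form of the Shisha–Mond inequality [13]. Step 3 of Theorem 1 is a classical excursion argument, as in [6]. The new ingredients are the matrix bound (6), the corrector $\Psi$, and the counterexamples.

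## IV. Application to supervised classification

The application studied in [1] is regularized logistic regression:

$$F(x)=\frac1m\sum_{i=1}^m\log\big(1+e^{-[Lx]_i}\big)+\frac\lambda2\|x\|^2,$$

where $L\in\mathbb R^{m\times N}$ contains the signed feature vectors and $\lambda>0$. The standard majorant metric is

$$A(x)=\frac1mL^\top\operatorname{Diag}\Big(\frac{\tanh([Lx]_i/2)}{2[Lx]_i}\Big)L+\lambda I,$$

where the quotient is extended by $1/4$ at zero. Both $A$ and $\nabla F$ are Lipschitz, and one can take $\kappa=1+\|L\|^2/(4m\lambda)$.

Suppose that the gradient is observed with additive white Gaussian noise of any fixed variance, and take $\gamma_k=(k+1)^{-0.51}$ as in [1]. By Theorem 2, S3MG converges a.s. to the unique minimizer if

$$\lambda>\frac{\|L\|^2}{32m}\qquad\text{or}\qquad N\ge3+10^6\kappa^{5/2}.$$

The parameters reported in [1] for `rcv1` give $\kappa\approx1.006$, so this problem is covered at every noise level. Those for `a8a` give $\kappa=17$ and $N=122$, which meet neither condition. That dataset is covered once $\lambda>0.2$, instead of the value $0.1$ used there.

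## V. Conclusion

The stochastic MM subspace algorithm converges almost surely under gradient noise of any size, provided that the noise has a suitable shape. For isotropic noise and general memory subspaces, the critical condition number is 9. For S3MG and symmetric noise, every condition number is admissible once the effective dimension is large enough, and the required order lies between $\kappa^2$ and $\kappa^{5/2}$.

We have not determined the exact exponent, and the constant $10^{-6}$ is not optimized. It also remains open whether S3MG converges under white Gaussian noise when $\kappa\ge9$ and the dimension is small.
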